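# Sensor Networks with Scheduled Links: Equal-Weight Consensus Beyond the Algebraic Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equal-weight average consensus, every active link carries the same weight $\alpha$, and a designer can only turn links on and off. With a fixed or i.i.d. topology, the time to reach accuracy $\epsilon$ is governed by the product $\lambda_2^{-1}\ln(1/\epsilon)$, where $\lambda_2$ is the algebraic connectivity. We show that, on many networks, scheduling the links replaces this product by a sum. For $N$ sensors and every $0<\alpha\le 1/2$, we prove that there are periodic schedules of matchings that:

1. reach every accuracy $\epsilon\le1/2$ in $N^{o(1)}\alpha^{-1}\big(\lambda_2^{-1}+\ln(1/\epsilon)\big)$ iterations on grids of fixed dimension at least two, on bounded-degree trees with boundedly many consecutive vertices of degree two, and, with high probability, on random geometric graphs whose radius is a large constant times the connectivity radius;
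2. converge at rate at least $\alpha N^{-o(1)}$ on every connected bounded-degree graph of minimum degree at least three.

For $\alpha\le1/4$, the first bound is optimal up to the factor $N^{o(1)}$ among all schedules whose weight matrices have eigenvalues at least $1/2$. For the same class, we determine up to this factor the least communication cost of consensus on a planar grid where a link costs its squared length. There, for budgets up to $N/2$ per iteration, scheduling beats the optimum of the random topology design problem of Kar and Moura by a factor of at least $N^{1-o(1)}$. The schedules depend on the network and on the exact value of $\alpha$, but not on the data.

## I. Introduction

How fast can a sensor network average its data if the only design freedom is which links to use at each iteration? Kar and Moura [1] study this question with a common link weight $\alpha$ and a budget on the communication cost. They take the links to be Bernoulli processes and choose their probabilities by maximizing the algebraic connectivity of the mean Laplacian. Similar spectral criteria underlie the design of fixed weights [2], randomized gossip [3], and recent relay designs [4]. In these designs, each additional digit of accuracy takes another relaxation time of the network. On a planar grid of $N$ sensors, that is of order $N$ iterations per digit.

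Much less is known when the links may follow an arbitrary schedule. Ron, Margaliot, and Branicky [5] ask for the best switching law in continuous time and derive a maximum principle. Masuda [6] optimizes numerically the order in which links are used once each, and raises the case where links may be reused. Periodic gossip is studied in [7]. Midpoint gossip can finish in finite time only if $N$ is a power of two [8]. Faster algorithms are known when the weights can be chosen freely at each step [9], or when sensors keep additional state [10], but the equal-weight model allows neither. For smooth memoryless rules, a worst-case lower bound of order $N^2\ln(1/\epsilon)$ is proved in [11].

We keep the update rule of [1] and drop independence over time. On a square grid, for every fixed $\alpha\le1/2$, we obtain one periodic schedule that reaches every accuracy $\epsilon\le1/2$ in
$$N^{o(1)}\big(N+\ln(1/\epsilon)\big)$$
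iterations, in place of $N\ln(1/\epsilon)$. For $\alpha<1/2$, no schedule of matchings can avoid either term. Up to the subpolynomial factor, the algebraic connectivity therefore sets an initial delay and does not limit the rate. To our knowledge, no such bound was known for a single fixed weight. Some condition on the network is needed, because on a path no schedule beats the algebraic connectivity.

The construction cuts the network into $k$ pieces and averages each piece recursively, which leaves $k$ numbers to be equalized. A few sensors are then disconnected to serve as memory, while the others are mixed to a low precision. The error of this mixing is a known matrix with fewer than $k^2$ entries, and we cancel it by as many local adjustments. Each adjustment needs a real parameter set to high precision. We synthesize that parameter from equal-weight exchanges on a path of bounded length, in time nearly linear in the number of bits.

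Two ingredients have precedents. Averaging over a connected set is used as a limiting move in the water transport problem [12]. Successive correction of approximation errors with a finite set of operations is the principle of the Solovay–Kitaev algorithm [13]. Our proofs use no result from either.

These are existence results. The design is centralized, the constants are large, and we make no claim of a gain at practical network sizes.

Section II gives the model, and Section III collects preliminary results. Section IV synthesizes the real parameters. Section V constructs the schedules and proves the main results, Theorems 9 and 11. Section VI gives lower bounds, Section VII treats communication costs, and Section VIII concludes.

## II. Average Consensus with Scheduled Links

### A. Scheduled topologies

Let $G=(V,\mathcal E)$ be a connected graph with $N\ge3$ vertices and maximum degree at most $d$. A *schedule* is a sequence of link sets $E(i)\subseteq\mathcal E$, chosen without knowledge of the data. If $L(i)$ is the Laplacian of $E(i)$, the state evolves by
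$$\mathbf x(i+1)=W(i)\mathbf x(i),\qquad W(i)=I-\alpha L(i).$$
The weight $0<\alpha\le1/2$ is the same for all links and all times. With $J=\mathbf 1\mathbf 1^T$ and the spectral norm, put
$$\Phi(T)=W(T-1)\cdots W(0),\qquad e(T)=\|\Phi(T)-J/N\|.$$
The *consensus time* $T(\epsilon)$ is the first $T$ with $e(T)\le\epsilon$. The *rate* of a periodic schedule is $S=\lim_{T\to\infty} -T^{-1}\ln e(T)$.

A schedule is *admissible* if $W(i)\succeq0$ for all $i$, and *lazy* if $W(i)\succeq I/2$ for all $i$. Every schedule is admissible when $\alpha\le1/(2d)$ and lazy when $\alpha\le1/(4d)$.

In a *matching schedule*, each $E(i)$ is a matching. Such a schedule is always admissible, and it is lazy when $\alpha\le1/4$. The case $\alpha=1/2$ is midpoint gossip. All schedules that we construct are matching schedules.

### B. Random topologies

If the $E(i)$ are i.i.d. with mean Laplacian $\overline L$, Jensen's inequality gives
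$$\mathrm E\,e(T)\ge\|(I-\alpha\overline L)^T-J/N\|\ge|1-\alpha\lambda_2(\overline L)|^T.\tag{1}$$
Here $\lambda_2(\overline L)\le\lambda_2(G)$. This is the benchmark for our schedules.

## III. Preliminary Results

The Laplacian of a matching satisfies $L^2=2L$. Repeating a matching $s=\lceil1/(2\alpha)\rceil\le1/\alpha$ times is therefore the same as using it once with weight $\frac12(1-(1-2\alpha)^s)\in[\frac14,\frac12]$. So **in Lemmas 1–8 we assume $\frac14\le\alpha\le\frac12$**, and the general case costs a factor $1/\alpha$.

Constants in $O(\cdot)$ depend only on an integer $j$ introduced in Section IV and, for lattices, on the dimension. We write $\log$ for $\log_2$.

### A. Words and relaxation times

Let $A\subseteq V$ induce a connected subgraph. Let $\Pi_A$ be the orthogonal projection that replaces the values on $A$ by their mean and leaves the other values unchanged.

An *operator on $A$* is a matrix $X$ with $\|X\|\le1$ and $X\Pi_A=\Pi_AX=\Pi_A$. It is then also an operator on any connected superset of $A$. A *word on $A$* is a product of weight matrices of matchings inside $A$, and its *length* is the number of factors. Words are operators, and the transpose of a word is a word.

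We use three facts throughout.

- When the factors of a product of operators are approximated by operators, the errors at most add.
- Words on disjoint sets can run simultaneously. The length and the error are then the maxima of the individual ones.
- For an operator $X$ on $A$ and $s\ge1$, we have $X^s-\Pi_A=(X-\Pi_A)^s$.

Let $Q_A(f)$ be the sum of $(f_u-f_v)^2$ over the links inside $A$. Let $\tau_A=\max\{1,1/\lambda_2(G[A])\}$, so that
$$\min_c\sum_{u\in A}(f_u-c)^2\le\tau_AQ_A(f).$$

**Lemma 1.** Let $B\subseteq A$ be connected sets.

(a) $\tau_A\le|A|^2$.

(b) If every vertex of $A\setminus B$ has a neighbor in $B$, then $\tau_A\le(2d+3)\tau_B$.

(c) If $G[A]$ is a tree, then $\tau_B\le\tau_A$.

*Proof.* (a) Cauchy–Schwarz along a path gives $(f_u-f_v)^2\le|A|Q_A(f)$ for all $u,v\in A$.

(b) Compare each vertex of $A\setminus B$ with a neighbor in $B$. This gives $\sum_A(f_u-c)^2\le(2d+1)\sum_B(f_u-c)^2+2Q_A(f)$.

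(c) Extend a function on $B$ to $A$ by its value at the nearest vertex of $B$. The form $Q$ is unchanged, and the sum of squares does not decrease. ∎

The next lemma is the usual bound for sweeping through the links.

**Lemma 2.** For $b\ge1$, some word on $A$ of length $O(d^3\tau_Ab)$ is within $2^{-b}$ of $\Pi_A$.

*Proof.* Partition the links inside $A$ into $m\le2d$ matchings, with matrices $W_1,\dots,W_m$. Let $\Pi_A\mathbf x_0=0$ and $\mathbf x_i=W_i\mathbf x_{i-1}$, and put $\Delta_i=\mathbf x_{i-1}^T(I-W_i)\mathbf x_{i-1}$. Since $0\preceq W_i\preceq I$,
$$\|\mathbf x_i-\mathbf x_{i-1}\|^2\le\Delta_i\le\|\mathbf x_{i-1}\|^2-\|\mathbf x_i\|^2 .$$
Therefore
$$\alpha Q_A(\mathbf x_0)=\sum_i\|(I-W_i)^{1/2}\mathbf x_0\|^2\le\sum_i\big(2\Delta_i+2\|\mathbf x_0-\mathbf x_{i-1}\|^2\big)\le2m^2\sum_i\Delta_i .$$
One sweep thus multiplies the squared norm by at most $1-1/(8m^2\tau_A)$. Repeat it $O(m^2\tau_Ab)$ times. ∎

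### B. Valves

**Definition 3 (Valve).** Let $C$ be an induced path with $h\ge2$ vertices, one end $v$ of which is called the *tap*. Let $\mathbf z$ be the unit vector proportional to $\mathbf e_v-\mathbf 1_C/h$. The *valve* on $C$ with setting $\theta\in[0,1]$ is
$$R_C(\theta)=\Pi_C+\theta\,\mathbf z\mathbf z^T .$$

We have $R_C(0)=\Pi_C$, $R_C(1)=\Pi_{C\setminus v}$, and $R_C(\theta)R_C(\theta')=R_C(\theta\theta')$. Every operator $X$ on $C$ satisfies
$$R_C(1)XR_C(1)=\Pi_C+(\mathbf z^TX\mathbf z)\,\mathbf z\mathbf z^T.$$

Let $C'$ consist of the first $h'$ vertices of $C$, counted from the tap, with $2\le h'<h$. Let $\mathbf z'$ be its unit vector. Direct computation gives
$$\mathbf z=\Pi_{C'}\mathbf z+\sqrt{1-a}\,\mathbf z',\qquad a=\frac{h-h'}{h'(h-1)} .$$
Hence, if $X$ is an operator on $C'$ and $t=\mathbf z'^TX\mathbf z'\ge0$,
$$R_C(1)\,X\,R_C(1)=R_C\big(a(1+\gamma t)\big),\qquad\gamma=\frac{1-a}{a}.\tag{2}$$

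An *elementary operation* is either a projection $\Pi_{C''}$ for a subpath $C''$, or one exchange $I-\alpha L$ across a single link. Take $h'=2$ in (2), and let $X$ be the exchange across the link at the tap, so that $t=1-2\alpha$. For $h\ge3$, this shows that three elementary operations produce the valve with setting
$$\omega_h=1-\frac{\alpha h}{h-1}\in\Big[\frac14,\frac34\Big].\tag{3}$$

## IV. Tuning a Valve with Equal Weights

We first set a valve one digit at a time. We then nest this construction, so that the time becomes nearly linear in the number of digits.

**Lemma 4.** Let $|C|\ge4$, let $b\ge1$ be an integer, and let $0<\theta\le2^{-120b}$. There is $\theta'\in[(1-2^{-b})\theta,\theta]$ such that $R_C(\theta')$ is a product of $O(\log^2(1/\theta))$ elementary operations.

*Proof.* Use (2) with $h'=3$, so that $\frac19\le a\le\frac13$ and $\gamma\le8$. The choice $X=\Pi_{C'}$ gives the setting $a$. The choice $X=R_{C'}(\omega_3)^s$ takes $O(s)$ operations and gives the setting $ae^{\xi_s}$, where
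$$\xi_s=\ln(1+\gamma\omega_3^s).$$
We have $\xi_0=\ln(1/a)$. By concavity of the logarithm and (3), $\xi_{s-1}\le4\xi_s$.

Write $\theta=a^me^{\xi}$ with $m$ an integer and $0\le\xi<\xi_0$. Put $s_*=3b+9$, and expand $\xi$ greedily in $\xi_1,\dots,\xi_{s_*}$. Each term is used at most three times, and the remainder is less than $\xi_{s_*}\le8(3/4)^{s_*}\le2^{-b}$.

The bound on $\theta$ gives $m\ge36b\ge3s_*$. We can therefore multiply $m$ valves, one with setting $ae^{\xi_s}$ for each term of the expansion and the rest with setting $a$. This gives $\theta'$ with $O(ms_*)$ operations. ∎

**Lemma 5.** For each $j\ge1$ there is an integer $c_j\ge1$ with the following property. Let $|C|=j+3$, let $K\ge2$ be an integer, and let $0<\theta\le2^{-c_jK}$. Then some word $X$ on $C$ of length $O(K^{j+2}+\log(1/\theta))$ satisfies
$$\|X-R_C(\theta)\|\le2^{-K^j}\theta .$$

*Proof.* We use induction on $j$. Put $\delta=2^{-c_jK}$, where $c_j$ is large enough for the applications of Lemma 4 below.

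*Step 1: settings $\theta\in[\delta/64,\delta]$.* We find a word of length $O(K^{j+2})$ with error at most $2^{-K^j}\theta/4$.

It suffices to find $\theta''\in[(1-2^{-K^j-3})\theta,\theta]$ such that $R_C(\theta'')$ is a product of $O(K^2)$ elementary operations and of words of total length $O(K^{j+2})$. Indeed, $\log(1/\theta)=O(K)$. So Lemma 2, applied on the path, replaces each projection by a word of length $O(K^j)$, with total error at most $2^{-K^j-3}\theta$.

For $j=1$, Lemma 4 with $b=K+3$ gives $\theta''$.

For $j>1$, let $C'$, $a$, and $\gamma\ge1$ be as in (2) with $h'=j+2$. Apply Lemma 4 to $\theta a^{-2K}$ with $b=c_{j-1}K+4$. This gives a setting $\theta'$, produced by $O(K^2)$ elementary operations, with
$$\theta=\theta'a^{2K}(1+\gamma r_0),\qquad0\le\gamma r_0\le2^{-c_{j-1}K-3}.$$

We remove the residual $r_0$ in $2K$ steps. Put $\kappa=2^{-K^{j-1}}$. At step $i$, choose an operator $X_i$ on $C'$ as follows.

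- If $\gamma r_{i-1}\le2^{-K^j-3}$, take $X_i=\Pi_{C'}$.
- Otherwise, take the word that the induction hypothesis gives for the setting $(1-\kappa)r_{i-1}$. Its length is $O(K^{j+1})$, because $\log(1/r_{i-1})=O(K^j)$.

Let $t_i=\mathbf z'^TX_i\mathbf z'$, and define $r_i$ by
$$1+\gamma r_i=\frac{1+\gamma r_{i-1}}{1+\gamma t_i}.$$
In the first case, $t_i=0$ and $r_i=r_{i-1}$. In the second, $(1-2\kappa)r_{i-1}\le t_i\le r_{i-1}$, and hence
$$0\le r_i\le2\kappa r_{i-1}\le2^{-K^{j-1}/2}r_{i-1}.$$
It follows that $\gamma r_{2K}\le2^{-K^j-3}$. By (2),
$$R_C(\theta')\prod_{i=1}^{2K}\big(R_C(1)X_iR_C(1)\big)=R_C(\theta''),\qquad\theta''=\frac{\theta}{1+\gamma r_{2K}} .$$
This is the required product.

*Step 2: all settings $\theta\le\delta$.* We attenuate the valve and its error together. By Lemma 2 and (3), some word $X_0$ of length $O(1)$ is within $10^{-3}$ of $R_C(\omega)$, where $\omega=\omega_{j+3}$. Let $Y=X_0^TX_0$.

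The matrix $Y-\Pi_C$ is positive semidefinite and within $0.002$ of $\omega^2\mathbf z\mathbf z^T$. Its largest eigenvalue $\beta$ therefore lies in $[0.06,0.57]$. A corresponding unit eigenvector $\mathbf u$ satisfies $\omega^2(\mathbf u^T\mathbf z)^2\ge\omega^2-0.004$, so $(\mathbf u^T\mathbf z)^2\ge1/2$. Thus the numbers $\sigma_s=\mathbf z^TY^s\mathbf z$ satisfy
$$\sigma_0=1,\qquad\beta^s/2\le\sigma_s\le\beta^s=\|Y^s-\Pi_C\|,\qquad\sigma_{s+1}\ge\sigma_s/64 .$$

Take the largest $s$ with $\theta_1:=\theta/\sigma_s\le\delta$. Then $\theta_1\ge\delta/64$ and $s=O(\log(1/\theta))$. Step 1 and Lemma 2 give words $X'$ and $X''$ of length $O(K^{j+2})$ that are within $2^{-K^j}\theta_1/4$ of $R_C(\theta_1)$ and $R_C(1)$, respectively.

We have $R_C(\theta_1)Y^sR_C(1)=R_C(\theta)$. Both approximation errors are annihilated by $\Pi_C$ on either side. Hence
$$\|X'Y^sX''-R_C(\theta)\|\le\beta^s\,2^{-K^j}\theta_1/2\le2^{-K^j}\theta .\qquad∎$$

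## V. Convergence of Average Consensus: Scheduled Topology

Fix $j\ge1$ and put $h=j+3$. Subsection V-A merges pieces that have already been averaged, and Subsection V-B iterates the merge. The remaining subsections apply the result.

### A. Merging averaged pieces

**Definition 6 (Split).** A *$(q,r)$-split* of a connected set $A$ is a partition into connected *pieces* $A_1,\dots,A_k$, with $k\ge2$, together with a set $Z\subset A$ of *registers*, such that:

1. each piece has at least $|A|/q$ vertices and at least $r$ registers;
2. any two registers are at distance at least $2h$ in $G[A]$;
3. the *bus* $B=A\setminus Z$ is connected.

In the next lemma, the relaxation time is multiplied only by $K$, although the precision is $K^j$ bits. This is the source of the speedup.

**Lemma 7.** Let $K\ge\max\{2,\log N\}$ be an integer and let $q\ge2$. There is $r=O(q^2K)$ with the following property. If $A$ has a $(q,r)$-split and $\Pi=\Pi_{A_1}\cdots\Pi_{A_k}$, then some word $M$ on $A$ of length $O(qd^4K\tau_B+qK^{j+2})$ satisfies
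$$\|\Pi M\Pi-\Pi_A\|\le2^{-K^j}.$$

*Proof.* Write $n=|A|$, $n_l=|A_l|$, $\delta=2^{-c_jK}$, and $\rho=1-1/h\ge3/4$. Choose an integer $s_*=O(K)$ with $(3/4)^{s_*}\le\delta/4$. Set
$$\nu_l=(3s_*+2)\,q\,n_l/n\ \ge\ 3s_*+2,\qquad m_l=\lceil5k\nu_l\rceil,\qquad m=\sum_lm_l .$$
Since $k\le q$, we can take $r=O(q^2K)$ with $r>m_l$ for all $l$.

In each piece $A_l$, select one register $v_l$ as an *input* and $m_l$ other registers as *outputs*. For each output $o$, let $C_o$ consist of the first $h$ vertices of a shortest path in $G[A]$ from $o$ to another register, with tap $o$. These paths are disjoint, and $C_o\setminus o\subseteq B$. In particular, $m\le|B|\le n-m$.

Let $B_0$ be $A$ without its inputs and outputs, and let $B_i=B_0\cup\{v_1,\dots,v_i\}$. Let $\mathcal U$ be the space of vectors that are supported on $A$, are constant on each piece, and have sum zero. Its dimension is $k-1$.

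*Step 1: an ideal protocol.* Consider the following sequence of operators.

- Average over $A\setminus\{v_1,\dots,v_k\}$.
- For $i=1,\dots,k$: average over $B_i$, and then apply the valves $R_{C_o}(\theta_o)$ for all outputs $o$ in groups $O_{il}\subset A_l$, $1\le l\le k$.
- Average over $B_k$.

The groups are disjoint. They and the settings are chosen in Step 3.

Start from $\mathbf x\in\mathcal U$, with value $x_l$ on $A_l$. The first average produces a level $x_0$ with
$$\sum_l(n_l-1)(x_l-x_0)=0.\tag{4}$$
Let $x_0+g_i$ be the level on $B_i$ just after it is averaged in stage $i$. An output $o\in O_{il}$ holds $x_0$ until that stage, and $x_0+\rho(1-\theta_o)g_i$ afterwards. Put
$$y_{il}=\rho\sum_{o\in O_{il}}(1-\theta_o),\qquad y_i=\sum_ly_{il}\in[0,m].$$
Conservation of the sum gives, with $g_0=y_0=0$,
$$|B_i|\,g_i=(|B_{i-1}|-y_{i-1})\,g_{i-1}+(x_i-x_0).\tag{5}$$
The last average leaves $B_k$ at the level $x_0+\chi g_k$, where $\chi=1-y_k/(n-m)$. The final mean on $A_l$ is therefore
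$$x_0+\chi g_k+\frac1{n_l}\Big[\sum_{i<k}y_{il}\,g_i+(y_{kl}-\chi m_l)\,g_k\Big].\tag{6}$$

Let $\mathsf G:\mathcal U\to\mathbb R^{k-1}$ be the linear map $\mathbf x\mapsto(g_1,\dots,g_{k-1})$. By (5), $|x_i-x_0|\le2n\|\mathsf G\mathbf x\|$ for $i<k$. By (4) and $n_k\ge2$, we then have $|x_k-x_0|\le2n^2\|\mathsf G\mathbf x\|$. Since $\|\mathbf x\|\le\|\mathbf x-x_0\mathbf 1_A\|$, the map $\mathsf G$ is invertible for all settings, and
$$\|\mathsf G^{-1}\|\le2n^3.\tag{7}$$

*Step 2: the target amounts.* For the last stage, put
$$u_l=m_l-(5k-2)\nu_l\in[2\nu_l,3\nu_l],\qquad\chi_*=\Big(1+\frac{\sum_lu_l}{n-m}\Big)^{-1}\in\Big[\frac12,1\Big].$$
Take $y_{kl}=\chi_*u_l\in[\nu_l,3\nu_l]$. Then $\chi=\chi_*$, and
$$\frac{y_{kl}-\chi m_l}{n_l}=-\chi_*(5k-2)\frac{\nu_l}{n_l},$$
which does not depend on $l$.

For the other stages, let $\mathsf P:\mathbb R^{k-1}\to\mathcal U$ be a linear map with $\|\mathsf P\|\le\delta/(8n)$. Let $p_{il}$ be the value of its $i$th column on $A_l$, and take
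$$y_{il}=\nu_l+n_lp_{il}\qquad(i<k).$$
Now (6) equals $\sum_{i<k}p_{il}g_i$ plus a term independent of $l$. That term vanishes, because the final state and the columns of $\mathsf P$ all have sum zero. So the ideal protocol $M(\mathsf P)$ satisfies
$$\Pi M(\mathsf P)|_{\mathcal U}=\mathsf P\,\mathsf G(\mathsf P).\tag{8}$$

*Step 3: realizing the amounts.* First let $\mathsf P=0$, so that each target $y=y_{il}$ lies in $[\nu_l,3\nu_l]$. Give the group $O_{il}$ exactly $\mu=\lceil y/\rho\rceil+1$ outputs. Then $3s_*+2\le\mu\le5\nu_l$, so the $k$ groups in $A_l$ fit among its $m_l$ outputs.

The settings in the group must sum to $\mu-y/\rho\in[1,2)$. Expand $\mu-y/\rho-\delta/2$ greedily in the powers $\omega_h^s$, $0\le s\le s_*$. By (3), this takes at most $3s_*+1$ terms and leaves a remainder in $[0,\delta/4]$.

Assign one output to each term. Give one further output, called *fine*, the setting $\delta/2$ plus the remainder. Give the remaining outputs of the group the setting $0$.

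For general $\mathsf P$, change only the fine settings with $i<k$, by subtracting $n_lp_{il}/\rho$. They stay in $[\delta/4,\delta]$, and the amounts of Step 2 are obtained exactly.

*Step 4: cancelling the errors.* Apart from the fine valves, the protocol consists of $k+2$ averages and $k$ layers of disjoint valves. None of these depends on $\mathsf P$. Replace them by fixed words with total error at most $\zeta=\delta/(16n^4)$.

This needs only $O(K)$ bits of precision per factor, because $K\ge\log n$. Each averaged set lies between $B$ and $A$, so by Lemmas 1(b) and 2 it takes $O(d^4\tau_BK)$ iterations. Each of these valves is a product of $O(K)$ elementary operations, so each layer takes $O(K^2)$ iterations.

Call the resulting operator $\widetilde M(\mathsf P)$. Its fine valves are still ideal. By (8),
$$\Pi\widetilde M(\mathsf P)|_{\mathcal U}=\mathsf P\,\mathsf G(\mathsf P)+\mathsf E(\mathsf P),$$
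where $\mathsf E(\mathsf P):\mathcal U\to\mathcal U$ is continuous in $\mathsf P$ and has norm at most $\zeta$. By (7), the continuous map
$$\mathsf P\mapsto-\mathsf E(\mathsf P)\,\mathsf G(\mathsf P)^{-1}$$
sends the ball $\|\mathsf P\|\le\delta/(8n)$ into itself. By Brouwer's theorem it has a fixed point. At that point $\Pi\widetilde M$ vanishes on $\mathcal U$, so $\Pi\widetilde M\Pi=\Pi_A$ exactly.

Finally, replace the $k$ layers of fine valves by the words of Lemma 5. Each layer takes $O(K^{j+2})$ iterations. The total error is at most $k\delta2^{-K^j}$, and $k\delta\le N2^{-K}\le1$. ∎

### B. Recursion

A *hierarchy* is obtained from $V$ by repeatedly replacing a set by the pieces of a split. Sets that are not split are *terminal*.

**Lemma 8.** Let $K,q,r$ be as in Lemma 7. Suppose $V$ has a hierarchy of $(q,r)$-splits of depth at most $j$, in which every bus has $\tau_B\le\tau$ and every terminal set has at most $n_0$ vertices. Then some word of length
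$$O\big(qd^4K\tau+qK^{j+2}+d^3n_0^2K^j\big)$$
is within $2^{j+1-K^j}$ of $J/N$.

*Proof.* Lemmas 1(a) and 2 average each terminal set to within $2^{-K^j}$ in $O(d^3n_0^2K^j)$ iterations.

For a set that is split, run the words of its pieces simultaneously, obtaining a word $X$. Then use $XMX$, with $M$ from Lemma 7. Each level doubles the length and the error, and adds those of Lemma 7. There are at most $j$ levels. ∎

### C. Networks with a branching spanning tree

**Theorem 9.** For every $\eta>0$ there is a constant $c$ with the following property. Let $G$ have a spanning tree $\mathcal T$ of maximum degree at most $d$ in which no path consists of $\ell\ge1$ vertices of degree two. For every $0<\alpha\le1/2$ there is a periodic matching schedule such that, for all $0<\epsilon\le1/2$,
$$T(\epsilon)\le\frac{d^cN^\eta}{\alpha}\Big(\frac1{\lambda_2(\mathcal T)}+\ell^2\ln\frac1\epsilon\Big).$$

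*Proof.* Use only the links of $\mathcal T$. By Section III, we may assume $\alpha\ge1/4$. Fix $j\ge13/\eta$, let $\tau=\tau_V\le N^2$, and put
$$K=\max\big\{\lceil(\tau/\ell^2)^{1/j}\rceil,\ \lceil\log N\rceil,\ 2j+2\big\}=O(N^{2/j}).\tag{9}$$
Let $s=\lceil N^{1/j}\rceil$ and $q=2ds$. Take $r$ from Lemma 7, and set
$$n_0=2\ell q\,(qrd^{2h}+jq).$$

*The pieces.* Let $A$ be a subtree with more than $n_0$ vertices, and put $t=\lfloor|A|/(ds)\rfloor$. Root $A$ at a leaf. Repeatedly remove a minimal rooted subtree with at least $t$ vertices, and join any final remainder to the last subtree removed.

Each piece has between $t$ and $dt$ vertices, hence between $|A|/q$ and $|A|/s$. Continuing until all sets have at most $n_0$ vertices therefore takes at most $j$ levels. Each partition cuts fewer than $q$ links, so at most $jq$ links leave any set of the hierarchy.

*The registers.* Suppose a piece contains $f$ leaves of $\mathcal T$. Together with its outgoing links, it forms a tree with at most $f+jq$ leaves. This tree has fewer than $2(f+jq)$ vertices of degree other than two. It also has fewer than $2(f+jq)$ maximal paths of vertices of degree two, each with at most $\ell-1$ vertices. So the piece has at most $2\ell(f+jq)$ vertices.

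The piece has at least $n_0/q$ vertices, and hence $f\ge qrd^{2h}$. A ball of radius $2h-1$ has at most $d^{2h}$ vertices. We can therefore choose greedily $r$ leaves of $\mathcal T$ in each piece of $A$, at mutual distances at least $2h$. Removing them leaves a subtree $B$, and $\tau_B\le\tau$ by Lemma 1(c).

*The schedule.* We have
$$q=O(dN^{1/j}),\qquad n_0=O(\ell q^4Kd^{2h+1}),\qquad\tau\le\ell^2K^j.\tag{10}$$
Lemma 8 gives a word of length at most $d^{O(1)}N^{12/j}\ell^2K^j$ with error at most $2^{-K^j/2}$. Repeat it periodically. Then
$$T(\epsilon)\le d^{O(1)}N^{12/j}\ell^2\big(K^j+2\log(1/\epsilon)\big).$$
By (9), $\ell^2K^j=O(\tau+\ell^2\log^jN)=O(\tau+\ell^2N^{1/j})$. The theorem follows. ∎

**Corollary 10.** For every $\eta>0$ there is a constant $c$ with the following property. For every connected graph with degrees between $3$ and $d$, and every $0<\alpha\le1/2$, some periodic matching schedule satisfies
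$$T(\epsilon)\le\frac{d^cN^\eta}{\alpha}\Big(N^2+\ln\frac1\epsilon\Big)\quad\text{for }0<\epsilon\le\tfrac12,\qquad S\ge\frac{\alpha}{d^cN^\eta}.$$

*Proof.* Take a maximal family of vertex-disjoint copies of the star $K_{1,3}$. By maximality, every other vertex has a neighbor in one of them. Attach it to such a neighbor. This gives a spanning forest whose components have diameter at most four and contain a vertex of degree at least three. Extend the forest to a spanning tree.

A path of vertices of degree two in this tree cannot meet three components, since the middle one would then be contained in the path. So such a path has at most ten vertices. Apply Theorem 9 with $\ell=11$, and Lemma 1(a). ∎

This class includes the circular ladders, for which $\lambda_2=\Theta(N^{-2})$. By (1), their expected error under any i.i.d. topology decays at rate $O(\alpha N^{-2})$.

### D. Lattice networks

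A *lattice network* of dimension $D\ge2$ and side $w\ge2$ has its sensors partitioned into nonempty cells indexed by $\{1,\dots,w\}^D$. Any two sensors in the same cell, or in cells that share a face, are linked. Other links are allowed. The grid has one sensor per cell and no other links.

**Theorem 11.** For every $\eta>0$ and $D\ge2$ there is a constant $c$ with the following property. For every lattice network of dimension $D$, side $w$, and maximum degree at most $d$, and every $0<\alpha\le1/2$, there is a periodic matching schedule such that, for all $0<\epsilon\le1/2$,
$$T(\epsilon)\le\frac{d^cN^\eta}{\alpha}\Big(w^2+\ln\frac1\epsilon\Big).$$

*Proof.* Discard the other links, and assume $\alpha\ge1/4$ as before. Each cell has at most $d$ sensors. Fix $j\ge\max\{13/\eta,D\}$. Define $K$ by (9), with $\ell=1$ and
$$\tau=\min\{N^2,\ (4d+1)(2d+3)w^2\}.$$
Let $s=\lceil w^{1/j}\rceil$ and $q=d(2s)^D$. Take $r$ from Lemma 7, and set $n_0=4^Dq^2rd^{2h+1}$.

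*The pieces.* Split each box $A$ that has more than $n_0$ sensors by cutting every side into $s$ nearly equal intervals. At depth $t$, all sides have length $\lfloor w/s^t\rfloor$ or $\lceil w/s^t\rceil$, so the depth is at most $j$.

A box that is split has more than $n_0/d\ge(8s)^D$ cells, so its sides are at least $4s$. Each piece therefore has at least $|A|/q$ sensors and sides at least four.

*The registers.* Each piece has at least $2^{-D}n_0/(qd)\ge qrd^{2h}$ interior cells. Choose greedily $r$ sensors in interior cells of each piece, at mutual distances at least $2h$. Since $h>D$, the blocks of $3^D$ cells centered at these registers are disjoint.

*The bus.* One representative from each cell of $A$ gives a grid box, whose algebraic connectivity is at least $4/w^2$. By Lemma 1(b), $\tau_A\le(2d+3)w^2$.

Since $D\ge2$, any two neighbors of a register are joined inside its block by a path of length at most four that avoids the register. Hence $B$ is connected. Extend a function $f$ on $B$ to each register by its value at a neighbor. These paths give $Q_A(f)\le(4d+1)Q_B(f)$, so $\tau_B\le(4d+1)\tau_A$. With Lemma 1(a), this gives $\tau_B\le\tau$.

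The estimates (10) hold with $\ell=1$, and the proof ends as that of Theorem 9. ∎

On the grid, $\lambda_2=4\sin^2(\pi/2w)$, so $w^2$ is of order $1/\lambda_2$. The theorem also covers random geometric graphs, in which sensors communicate within a fixed radius.

**Corollary 12.** Place $N$ sensors independently and uniformly in the unit square. Link those within distance $R=c_1\sqrt{\ln N/N}$, where $c_1\ge4$ is fixed. With probability tending to one, for every $0<\alpha\le1/2$ some periodic matching schedule satisfies
$$T(\epsilon)\le N^{o(1)}\alpha^{-1}\big(1/\lambda_2(G)+\ln(1/\epsilon)\big)\qquad\text{for all }0<\epsilon\le\tfrac12 .$$

*Proof.* Cut the square into $w^2$ equal cells, with $w=\lceil\sqrt5/R\rceil$. By union and Chernoff bounds, with probability tending to one all cells are occupied and $d=O(\ln N)$. The graph is then a lattice network.

Using a centered coordinate as a test vector gives $\lambda_2(G)=O(dR^2)$, again with probability tending to one. Hence $w^2=O(\ln N)/\lambda_2(G)$. Apply Theorem 11, with $\eta$ tending to zero slowly enough. ∎

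### E. Random link failures

The schedules tolerate the link failures modeled in [1], provided that failed exchanges are detected and repeated.

**Corollary 13.** Suppose that each link is available at each iteration independently, with probability at least $p$, and that both ends learn whether an exchange succeeded. Then the product of the first $T$ weight matrices of a matching schedule can be realized exactly in expected time at most $T(2+\ln N)/p$.

*Proof.* Retry each link of the current matching until it has succeeded once, and then pass to the next matching. Exchanges on disjoint links commute, so the product is unchanged. The time for one matching is the maximum of at most $N$ geometric variables, and its mean is at most $1+(1+\ln N)/p$. ∎

## VI. Lower Bounds on the Consensus Time

**Lemma 14.** Suppose $e(T)\le\epsilon<1$.

(a) If the schedule is admissible, then for every $\mathbf v\perp\mathbf 1$,
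$$\alpha\sum_{i<T}\mathbf v^TL(i)\mathbf v\ge(1-\epsilon)^2\|\mathbf v\|^2.$$

(b) If the schedule is lazy, then
$$\sum_{i<T}|E(i)|\ge\frac{N-1}{4\alpha}\ln\frac1\epsilon .$$

*Proof.* (a) Let $H=\alpha L(i)$, so that $H^2\preceq H$. For any $\mathbf x$, with $\mathbf y=\mathbf x-\mathbf v$,
$$\|W(i)\mathbf x-\mathbf v\|^2\le\|\mathbf y\|^2-2\mathbf y^TH\mathbf x+\mathbf x^TH\mathbf x=\|\mathbf y\|^2+\mathbf v^TH\mathbf v-\mathbf y^TH\mathbf y .$$
Start from $\mathbf x(0)=\mathbf v$ and sum over $i$. The claim follows from $\|\mathbf x(T)-\mathbf v\|\ge(1-\epsilon)\|\mathbf v\|$.

(b) Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, we have $\det W(i)\ge e^{-2\alpha\operatorname{Tr}L(i)}=e^{-4\alpha|E(i)|}$. Also $e(T)^{N-1}\ge\det\Phi(T)$. ∎

**Theorem 15.** For $0<\epsilon\le1/2$, every lazy schedule satisfies
$$T(\epsilon)\ge\frac1{4\alpha}\max\Big\{\frac1{\lambda_2(G)},\ \frac1d\ln\frac1\epsilon\Big\}.$$
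Consequently, for $\alpha\le1/4$, the least consensus time of a lazy schedule equals
$$\alpha^{-1}\big(1/\lambda_2(G)+\ln(1/\epsilon)\big)$$
up to a factor $N^{o(1)}$, uniformly in $\alpha$ and $\epsilon$, on each of the following:

- grids of fixed dimension $D\ge2$;
- trees with bounded $d$ and $\ell$;
- the graphs of Corollary 12, with probability tending to one.

*Proof.* Apply Lemma 14(a) to a Fiedler vector of $G$. In Lemma 14(b), use $|E(i)|\le Nd/2$. The upper bounds are Theorems 9 and 11 and Corollary 12, whose schedules are lazy when $\alpha\le1/4$. ∎

For fixed $\alpha\in(\frac14,\frac12)$, the same conclusion holds among matching schedules. They are admissible, and they satisfy $e(T)\ge(1-2\alpha)^T$.

The next lemma shows that the factor $\ell^2$ in Theorem 9 cannot in general be replaced by a smaller power of $\ell$. It uses the classical fact that averaging on a path preserves monotone profiles.

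**Lemma 16.** If $G$ is a path, every schedule satisfies $e(T)\ge(1-\alpha\lambda_2(G))^T$, where $\lambda_2(G)\le\pi^2/N^2$.

*Proof.* Let $\partial$ take successive differences along the path, and let $F_i$ be the diagonal indicator matrix of $E(i)$. The vector $\mathbf y=\partial\mathbf x$ evolves by $I-\alpha\,\partial\partial^TF_i$. This matrix has nonnegative entries, because $\alpha\le1/2$.

Start from the increasing unit Fiedler vector $\mathbf v$, and put $\mathbf u=\partial\mathbf v\ge0$. Then $\mathbf y(i)\ge0$ for all $i$, and $\partial\partial^T\mathbf u=\lambda_2\mathbf u$. Hence
$$\mathbf u^T\mathbf y(i+1)\ge(1-\alpha\lambda_2)\,\mathbf u^T\mathbf y(i).$$
Since $\mathbf u^T\mathbf y=\lambda_2\mathbf v^T\mathbf x$, we get $\mathbf v^T\Phi(T)\mathbf v\ge(1-\alpha\lambda_2)^T$. ∎

## VII. Consensus with Communication Constraints

We now use the propagation model of [1], in which a link costs its squared length. Place $N=w^2\ge9$ sensors at the points of $\{1,\dots,w\}^2$. Every pair may communicate, and each use of a link is charged.

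The problem that [1] calls RCCC maximizes
$$S_g=-\ln\mathrm E\|W-J/N\|$$
over the weight and the link probabilities, subject to an expected cost of at most $U$ per iteration.

**Theorem 17.** For every $\eta>0$ there is a constant $c$ such that the following hold in this model for $0<\alpha\le1/4$.

(a) For $0<\epsilon\le1/2$, the least total cost $\mathcal C(\epsilon)$ at which a lazy schedule reaches accuracy $\epsilon$ satisfies
$$\frac{N-1}{24\alpha}\max\Big\{N,\ln\frac1\epsilon\Big\}\le\mathcal C(\epsilon)\le\frac{cN^{1+\eta}}{\alpha}\Big(N+\ln\frac1\epsilon\Big).$$

(b) For $0<U\le N/2$, the supremum $S^*(U)$ of the rates of periodic lazy schedules with average cost at most $U$ satisfies
$$\frac{\alpha U}{cN^{1+\eta}}\le S^*(U)\le\frac{4\alpha U}{N-1}.$$

(c) For the same budgets, the optimal value of RCCC, over all weights, is at most $\dfrac{12U}{N(N-1)}$.

In particular, with $\alpha=1/4$, scheduling beats the optimum of RCCC by a factor of at least $N^{1-o(1)}$.

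*Proof.* Let $\mathbf v_1$ and $\mathbf v_2$ be the centered coordinate vectors. Then
$$\|\mathbf v_1\|^2+\|\mathbf v_2\|^2=N(N-1)/6,$$
and a topology with Laplacian $L$ costs $\mathbf v_1^TL\mathbf v_1+\mathbf v_2^TL\mathbf v_2$.

The lower bound in (a) follows from Lemma 14(a), applied to both vectors, and from Lemma 14(b), since every link costs at least one. Lemma 14(b) also gives the upper bound in (b).

The schedule of Theorem 11 on the nearest-neighbor grid costs at most $N/2$ per iteration. This gives the upper bound in (a). Now insert $\lceil N/(2U)\rceil-1$ idle iterations after each of its iterations. The result meets the budget and is slower by a factor of at most $N/U$, which gives the lower bound in (b).

For (c), the same two vectors show that
$$\lambda_2(\overline L)\le\frac{6U}{N(N-1)}\le\frac12 .$$
A nonempty topology has a Laplacian eigenvalue of at least two, so $S_g>0$ requires a weight in $(0,1)$. By (1) with $T=1$,
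$$S_g\le-\ln\big(1-\lambda_2(\overline L)\big)\le2\lambda_2(\overline L).\qquad∎$$

**A note on precision.** The cancellations in Lemma 7 depend on the value of $\alpha$. All factors are contractions, so changing $\alpha$ by $\Delta$ within $(0,1/2]$ changes $\Phi(T)$ by at most $2T|\Delta|$. An implementation therefore reaches accuracy $2\epsilon$ if its weight is accurate to $\epsilon/(2T(\epsilon))$. This is a mild requirement for digital sensors. We make no claim for links with an uncertain analog gain.

## VIII. Conclusions

On grids, on the random geometric networks of Corollary 12, and on bounded-degree trees without long chains of degree-two vertices, the costs of connectivity and of accuracy add, up to a factor $N^{o(1)}$. This needs only one fixed weight, one number per sensor, and a periodic choice of links. Among lazy schedules, the sum is optimal up to the same factor at every accuracy $\epsilon\le1/2$. On the planar grid with squared-distance costs, restricting the design to i.i.d. links loses a factor of at least $N^{1-o(1)}$ in rate.

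Two questions remain open. The first is whether the factor $N^{o(1)}$ can be made polylogarithmic or constant. The second concerns general bounded-degree graphs of minimum degree three, where our initial delay is that of a spanning tree. We do not know whether it can always be reduced to $N^{o(1)}/(\alpha\lambda_2(G))$.

## References

[1] S. Kar and J. M. F. Moura, "Sensor networks with random links: Topology design for distributed consensus," arXiv:0704.0954, 2007.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, pp. 65–78, 2004.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, pp. 2508–2530, 2006.

[4] S. Ren, Z. Chen, and E. G. Larsson, "Topology design for distributed consensus with relay-assisted communication," arXiv:2610.08489, 2026.

[5] O. Ron, M. Margaliot, and M. S. Branicky, "Switching between linear consensus protocols: A variational approach," arXiv:1407.2399, 2014.

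[6] N. Masuda, "Accelerating coordination in temporal networks by engineering the link order," arXiv:1510.09085, 2015.

[7] J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu, "Deterministic gossiping," *Proc. IEEE*, vol. 99, 2011.

[8] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," *IEEE/ACM Trans. Networking*, vol. 24, 2016.

[9] C.-K. Ko, "On matrix factorization and scheduling for finite-time average-consensus," Ph.D. thesis, California Institute of Technology, 2010.

[10] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[12] O. Häggström and T. Hirscher, "Water transport on graphs," arXiv preprint, 2015.

[13] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Information and Computation*, vol. 6, 2006.
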